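\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pref}{p_{\mathrm{ref}}}
\newcommand{\Breg}{\mathrm{Breg}_{f}}
\newcommand{\CL}{C_{\mathrm{Lip}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Proof of the Consistency Bound for\\ Relative Density Ratio Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative density ratio optimization (RDRO) aligns a language model by matching a bounded density ratio under a Bregman divergence.
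Its main guarantee, due to Takahashi et al., bounds the squared error of the learned policy by an approximation error and two Rademacher complexities of the policy class.
The existing proof uses four lemmas and controls the Bregman loss uniformly, in both directions and on both datasets.
We show that no uniform control of that loss is needed.
On the preferred samples, the Bregman loss dominates the squared error, so one textbook inequality, applied once to the squared error, proves the theorem.
The resulting bound is stronger: its complexity term is four times a single Rademacher complexity, with no Lipschitz or curvature constant.
Our argument also avoids a step of the existing proof that fails in general.
The theorem concerns the empirical Bregman risk defined in the original proof.
For the objective used in training, we show separately that the bound holds with the class of ratios in place of the class of policies, and can fail without this change.
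\end{abstract}

\section{Introduction}
\label{sec:introduction}

Language models are commonly aligned using responses that annotators have marked as preferred or non-preferred.
A basic requirement on an alignment method is statistical consistency: with more data, the learned policy should approach the distribution of preferred responses.

Methods based on density ratio estimation pursue this requirement without a parametric model of preferences.
Direct density ratio optimization (DDRO) \citep{higuchi2025direct} estimates the ratio of the non-preferred to the preferred distribution, which can be unbounded.
Relative density ratio optimization (RDRO) \citep{takahashi2026relative} replaces it with the bounded relative density ratio of \citet{yamada2013relative}.
The main theorem on RDRO \citep[Theorem~3.1]{takahashi2026relative} is a finite-sample bound on the squared error of the policy.

The existing proof first shows that the population Bregman risk of the learned policy is small, and then converts this risk into squared error.
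However, the first stage is harder than the theorem requires.
It involves both datasets and the Lipschitz constant of the Bregman loss.
It also naturally produces the complexity of the class of ratios, whereas the theorem is stated for the class of policies.

We reverse the two stages.
We convert the Bregman loss into squared error \emph{on the sample}, and pass to the population only afterwards.
The only loss that must generalize is then the square of a difference of two probabilities.
This loss is $2$-Lipschitz in the policy, whichever Bregman divergence is used.

This paper makes the following contributions:
\begin{itemize}
\item We prove the RDRO theorem, with its original hypotheses and constants, from one pointwise inequality and one use of the standard Rademacher bound (Section~\ref{sec:main}).
\item The same few lines give a smaller bound, which involves neither the Lipschitz constant of the Bregman loss nor the size of the non-preferred dataset (Section~\ref{sec:comparison}).
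\item As a supplement, not needed for the proof, we show which form of the bound is valid for the training objective of RDRO (Section~\ref{sec:training}).
\end{itemize}

\section{Preliminaries}

\subsection{Problem Setup}

We work in the setting of \citet{takahashi2026relative}.
A prompt and a response form a pair $z=(x,y)$; both are token sequences, so $z$ ranges over a countable set.
The preferred dataset $\cD^{+}$ consists of $N$ independent draws from $p(x)p^{+}(y|x)$, and the non-preferred dataset $\cD^{-}$ of $M$ independent draws from $p(x)p^{-}(y|x)$.
We write $P$ and $Q$ for expectations under these two distributions, $P_{N}$ and $Q_{M}$ for the averages over $\cD^{+}$ and $\cD^{-}$, and $\E_{\cD^{\pm}}$ for the expectation over the data.

The policy class is $\cH=\{p_{\theta}\mid\theta\in\Theta\}$, and the reference policy is $\pref=\alpha p^{+}+(1-\alpha)p^{-}$ with $\alpha\in(0,1)$.
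We regard a policy as a function of $z$, as in $p_{\theta}(z)=p_{\theta}(y|x)\in[0,1]$.
Points with $\pref(z)=0$ have probability zero under both distributions and are ignored.

\subsection{Relative Density Ratio Optimization}
\label{sec:rdro}

The true and modeled relative density ratios are $r^{*}=p^{+}/\pref$ and $r_{\theta}=p_{\theta}/\pref$.
Let $I$ be a nondegenerate interval containing all their values; $I=\mathbb{R}$ is allowed.
Let $f$ satisfy $f''\geq\mu>0$ on $I$.
By Taylor's theorem, its Bregman divergence satisfies
\begin{align}
\Breg(u\Vert v)\equiv f(u)-f(v)-f'(v)(u-v)\geq\frac{\mu}{2}(u-v)^{2}.
\label{eq:taylor}
\end{align}
With the loss $\ell_{\theta}=\Breg(r^{*}\Vert r_{\theta})\geq0$, the true risk and the empirical risk are
\begin{align}
\cL(\theta)=\alpha P\ell_{\theta}+(1-\alpha)Q\ell_{\theta},
\qquad
\hat{\cL}(\theta)=\alpha P_{N}\ell_{\theta}+(1-\alpha)Q_{M}\ell_{\theta}.
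\label{eq:risks}
\end{align}
These are the risks $\cL_{\mathrm{RDRE}}$ and $\hat{\cL}_{\mathrm{RDRE}}$ of the original theorem, exactly as written out in its proof \citep[Appendix~D, proof of Lemma~D.4]{takahashi2026relative}.
Note that $\hat{\cL}$ involves $r^{*}$ and is not the objective used in training; we treat the latter in Section~\ref{sec:training}.

To state the original bound, we also need
\begin{align}
\CL=L_{1}+\frac{1}{\alpha}L_{2},
\end{align}
where $L_{1}$ and $L_{2}$ are the Lipschitz constants on $I$ of $\psi_{1}(v)=vf'(v)-f(v)$ and $\psi_{2}(v)=-f'(v)$.\footnote{The proof of Theorem~\ref{thm:main} uses only Eq.~(\ref{eq:taylor}) and $L_{2}\geq\mu$. It therefore also covers Lipschitz constants taken on any nondegenerate subinterval of $I$, and endpoints at which $f$ is defined only by continuity, such as $r^{*}=0$ for the logistic $f$.}

\subsection{Rademacher Complexity}

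For a class $\cF$ of functions and independent draws $z_{1},\dots,z_{K}$ from a distribution $q$, let
\begin{align}
\cR_{K}(\cF)=\E\left[\sup_{g\in\cF}\frac{1}{K}\sum_{k=1}^{K}\sigma_{k}g(z_{k})\right]\geq0,
\end{align}
where the $\sigma_{k}$ are independent uniform signs.
As in the original theorem, $\cR_{N}$ refers to the preferred distribution and $\cR_{M}$ to the non-preferred one.
Our only tool is the usual combination of symmetrization and contraction \citep[Lemmas~26.2 and~26.9]{shalev2014understanding}, on which the existing proof also relies.
Appendix~\ref{sec:standard} recalls its proof.

\begin{lemma}
\label{lem:standard}
Let the functions in $\cF$ take values in an interval $J$, and let $\phi_{z}:J\to\mathbb{R}$ be uniformly bounded and $L$-Lipschitz for every $z$.
Then
\begin{align}
\E\left[\sup_{g\in\cF}\left(\E_{z\sim q}\left[\phi_{z}(g(z))\right]-\frac{1}{K}\sum_{k=1}^{K}\phi_{z_{k}}(g(z_{k}))\right)\right]\leq2L\,\cR_{K}(\cF).
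\end{align}
\end{lemma}

\section{Proposed Proof}

\subsection{Statistical Consistency Analysis}
\label{sec:main}

We now state and prove the result.
The outer inequality below is Theorem~3.1 of \citet{takahashi2026relative}, and the middle expression is our sharper bound.

\begin{theorem}
\label{thm:main}
Let $\hat{\theta}$ minimize $\hat{\cL}$ over $\Theta$.
Then
\begin{align}
\E_{\cD^{\pm}}\left[\E_{p^{+}}\left[(p_{\hat{\theta}}-p^{+})^{2}\right]\right]
&\leq\frac{2}{\alpha\mu}\inf_{\theta\in\Theta}\cL(\theta)+4\cR_{N}(\cH)
\label{eq:ours}\\
&\leq\frac{2}{\alpha\mu}\left[\inf_{\theta\in\Theta}\cL(\theta)+4\CL\left\{\alpha\cR_{N}(\cH)+(1-\alpha)\cR_{M}(\cH)\right\}\right].
\label{eq:original}
\end{align}
\end{theorem}

\begin{proof}
Let $e_{\theta}=(p_{\theta}-p^{+})^{2}$.
By $\pref\leq1$ and Eq.~(\ref{eq:taylor}), at every point,
\begin{align}
e_{\theta}=\pref^{2}\,(r_{\theta}-r^{*})^{2}\leq\frac{2}{\mu}\ell_{\theta}.
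\label{eq:pointwise}
\end{align}
Average this over $\cD^{+}$ at $\hat{\theta}$.
Since $\ell_{\hat{\theta}}\geq0$ and $\hat{\theta}$ is a minimizer, every fixed $\theta$ satisfies
\begin{align}
P_{N}e_{\hat{\theta}}\leq\frac{2}{\alpha\mu}\hat{\cL}(\hat{\theta})\leq\frac{2}{\alpha\mu}\hat{\cL}(\theta),
\qquad\text{and hence}\qquad
\E_{\cD^{\pm}}\left[P_{N}e_{\hat{\theta}}\right]\leq\frac{2}{\alpha\mu}\cL(\theta).
\label{eq:sample}
\end{align}
The map $t\mapsto(t-p^{+}(z))^{2}$ is $2$-Lipschitz on $[0,1]$, so Lemma~\ref{lem:standard} with $\cF=\cH$ gives
\begin{align}
\E_{\cD^{\pm}}\left[Pe_{\hat{\theta}}-P_{N}e_{\hat{\theta}}\right]\leq4\cR_{N}(\cH).
\label{eq:gap}
\end{align}
Adding Eqs.~(\ref{eq:sample}) and~(\ref{eq:gap}) and taking the infimum over $\theta$ proves Eq.~(\ref{eq:ours}).
Finally, $|\psi_{2}'|=f''\geq\mu$ gives $\CL\geq L_{2}\geq\mu$.
Thus the coefficient $8\CL/\mu$ of $\cR_{N}(\cH)$ in Eq.~(\ref{eq:original}) exceeds $4$, and the term in $\cR_{M}(\cH)$ is non-negative.
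\end{proof}

In particular, if $p^{+}\in\cH$, the expected squared error is at most $4\cR_{N}(\cH)$, which is $\mathcal{O}(1/\sqrt{N})$ whenever the complexity has its usual order.

\subsection{Comparison of Proofs and Bounds}
\label{sec:comparison}

Table~\ref{tab:comparison} lists what each proof uses.
They share Eq.~(\ref{eq:taylor}), the fact that $\pref\leq1$, and Lemma~\ref{lem:standard}.
The remaining steps of the existing proof serve to control the population risk $\cL(\hat{\theta})$ and to transfer it from $\pref$ to $p^{+}$.
They disappear here because $\cL(\hat{\theta})$ never occurs: the Bregman loss is integrated only at a fixed $\theta$.

\begin{table}[tb]
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\begin{center}
\begin{tabular}{l|cc}
\toprule
 & Existing proof & This paper\\
\midrule
Change of measure using $r^{*}\leq1/\alpha$ & used & not used\\
Lipschitz continuity of the Bregman loss & used & not used\\
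Excess risk split into two uniform deviations & used & not used\\
Uniform convergence on $\cD^{-}$ & used & not used\\
Uses of symmetrization and contraction & four (two datasets, two signs) & one\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

The bound improves as well.
The term in $\cR_{M}(\cH)$ vanishes, and the coefficient of $\cR_{N}(\cH)$ drops from $8\CL/\mu\geq8/\alpha$ to $4$.
For example, RDRO uses the logistic choice $f(t)=t\log t-(1+t)\log(1+t)$, for which $f''(t)=1/(t(1+t))$.
On $I=[a,b]$, the constant $\CL$ diverges as $a\to0$, while the constants in Eq.~(\ref{eq:ours}) do not depend on $a$.

Our route also closes a gap.
Lemma~D.4 of \citet{takahashi2026relative} bounds the uniform deviation of $\hat{\cL}$ using $\CL$ and the complexity of $\cH$.
However, $\CL$ is a Lipschitz constant with respect to $r_{\theta}$, not $p_{\theta}$.
Contraction therefore yields the complexity of the ratio class
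\begin{align}
\cG=\{p_{\theta}/\pref\mid\theta\in\Theta\},
\end{align}
which can be much larger, and Appendix~\ref{sec:example} shows that the lemma fails as stated.
Theorem~\ref{thm:main} shows that the original theorem is nevertheless true with $\cH$, because Eq.~(\ref{eq:gap}) contracts directly onto the policies.

\subsection{Analysis of the Training Objective}
\label{sec:training}

The phrase ``empirical approximation'' in the original theorem could also be read as the objective that is minimized in practice,
\begin{align}
\tilde{\cL}(\theta)=P_{N}\left[\alpha\psi_{1}(r_{\theta})+\psi_{2}(r_{\theta})\right]+(1-\alpha)Q_{M}\left[\psi_{1}(r_{\theta})\right].
\label{eq:training}
\end{align}
For the logistic $f$, we have $\psi_{1}(v)=\log(1+v)$ and $\psi_{2}(v)=\log(1+1/v)$, and $\tilde{\cL}$ is the objective $\cL_{\mathrm{RDRO}}$ of \citet{takahashi2026relative}.
Under this reading, the bound is false with $\cH$ and true with $\cG$, even with the factor $4$ reduced to $2$.

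\begin{proposition}
\label{prop:training}
Let $\tilde{\theta}$ minimize $\tilde{\cL}$ over $\Theta$, and let $\CL<\infty$.
Then
\begin{align}
\E_{\cD^{\pm}}\left[\E_{p^{+}}\left[(p_{\tilde{\theta}}-p^{+})^{2}\right]\right]
\leq\frac{2}{\alpha\mu}\left[\inf_{\theta\in\Theta}\cL(\theta)+2\CL\left\{\alpha\cR_{N}(\cG)+(1-\alpha)\cR_{M}(\cG)\right\}\right].
\label{eq:ratio}
\end{align}
In contrast, there are instances with the logistic $f$ and $p^{+}\in\cH$ in which the left-hand side exceeds the right-hand side of Eq.~(\ref{eq:original}).
\end{proposition}

Appendix~\ref{sec:proof_training} proves the bound in a few lines, and Appendix~\ref{sec:example} constructs the instances.

\section{Related Work}

Density ratio estimation under Bregman divergences was developed by \citet{sugiyama2012density}, and relative density ratios by \citet{yamada2013relative}.
\citet{higuchi2025direct} applied the former to alignment and stated a bound for DDRO consisting of an approximation error and Rademacher complexities of the policy class.
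The closest work is \citet{takahashi2026relative}, to whom the statement in Eq.~(\ref{eq:original}) is due.
Eq.~(\ref{eq:pointwise}) is the pointwise form of the calculation in their Lemmas~D.1 and~D.2.
We are not aware of any other proof of their theorem.

The device behind our proof is classical in classification.
Margin bounds apply uniform convergence to a bounded Lipschitz loss, whose empirical value can then be bounded by a larger training loss \citep{koltchinskii2002empirical,bartlett2002rademacher}.
Contraction is due to \citet{ledoux1991probability}, and the form used here appears in \citet{meir2003generalization}.
Comparing with a fixed parameter in expectation, which removes one of the two uniform deviations, is also standard \citep[Theorem~26.3]{shalev2014understanding}.
Our contribution is the observation that the squared policy error can itself serve as the Lipschitz loss, so that the Bregman loss needs no generalization analysis.

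For objectives such as Eq.~(\ref{eq:training}), \citet{kato2021non} give error bounds in terms of the complexity of the ratio class.
Eq.~(\ref{eq:ratio}) is a routine bound of that kind, and we claim no new technique for it.
The example in Appendix~\ref{sec:example} exploits the overfitting that they call train-loss hacking.

\section{Conclusion, Limitations, and Future Work}

We gave a short proof of the consistency theorem for RDRO by comparing the Bregman loss with the squared error on the sample rather than in the population.
The proof needs a single one-sided deviation bound and yields a smaller complexity term.
One limitation, inherited from the original theorem, is that the empirical risk in Eq.~(\ref{eq:risks}) depends on the true ratio.
Proposition~\ref{prop:training} shows that the sharper bound in Eq.~(\ref{eq:ours}) does not extend to the training objective.
We also retain the mixture assumption on $\pref$ and assume exact minimization.
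It would be interesting to find an objective that can be computed from the data and whose error is governed by the complexity of the policy class alone.

\appendix

\section{Proof of Lemma~\ref{lem:standard}}
\label{sec:standard}

This is the textbook argument, included to keep the paper self-contained.
Write $h_{g}(z)=\phi_{z}(g(z))$, and let $z_{1}',\dots,z_{K}'$ be an independent copy of the sample.
By Jensen's inequality, and because exchanging $z_{k}$ with $z_{k}'$ preserves the joint distribution, $K$ times the left-hand side of the lemma is at most
\begin{align}
\E\sup_{g}\sum_{k}\left(h_{g}(z_{k}')-h_{g}(z_{k})\right)
=\E\sup_{g}\sum_{k}\sigma_{k}\left(h_{g}(z_{k}')-h_{g}(z_{k})\right)
\leq2\,\E\sup_{g}\sum_{k}\sigma_{k}h_{g}(z_{k}).
\end{align}
Fix the sample and every sign except $\sigma_{k}$, and let $A_{g}$ be the sum of the other terms.
Then
\begin{align}
\E_{\sigma_{k}}\sup_{g}\left(A_{g}+\sigma_{k}h_{g}(z_{k})\right)
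&=\tfrac{1}{2}\sup_{g,g'}\left(A_{g}+A_{g'}+h_{g}(z_{k})-h_{g'}(z_{k})\right)\nonumber\\
&\leq\tfrac{1}{2}\sup_{g,g'}\left(A_{g}+A_{g'}+L\,|g(z_{k})-g'(z_{k})|\right)
=\E_{\sigma_{k}}\sup_{g}\left(A_{g}+\sigma_{k}Lg(z_{k})\right),
\end{align}
where the symmetry in $g$ and $g'$ removes the absolute value.
Replacing $h_{g}(z_{k})$ by $Lg(z_{k})$ in this way for $k=1,\dots,K$ proves the lemma.
\qed

\section{Proof of the Bound in Proposition~\ref{prop:training}}
\label{sec:proof_training}

Since $\mu|v|\leq|\psi_{1}'(v)|\leq L_{1}$, the interval $I$ is bounded, and so are $f$, $\psi_{1}$, and $\psi_{2}$ on $I$.
We have $\ell_{\theta}=\psi_{1}(r_{\theta})+r^{*}\psi_{2}(r_{\theta})+f(r^{*})$ and $r^{*}\pref=p^{+}$.
Hence $\E_{\cD^{\pm}}[\tilde{\cL}(\theta)]=\cL(\theta)-c$, where $c=\E_{\pref}[f(r^{*})]$ does not depend on $\theta$.

The two summands of Eq.~(\ref{eq:training}) are Lipschitz in $r_{\theta}$, with constants $\alpha L_{1}+L_{2}=\alpha\CL$ and $(1-\alpha)L_{1}\leq(1-\alpha)\CL$.
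Applying Lemma~\ref{lem:standard} with $\cF=\cG$ to each gives
\begin{align}
\E_{\cD^{\pm}}\left[\cL(\tilde{\theta})-c-\tilde{\cL}(\tilde{\theta})\right]
\leq2\CL\left\{\alpha\cR_{N}(\cG)+(1-\alpha)\cR_{M}(\cG)\right\}.
\end{align}
Moreover, $\E_{\cD^{\pm}}[c+\tilde{\cL}(\tilde{\theta})]\leq\cL(\theta)$ for every fixed $\theta$, because $\tilde{\theta}$ is a minimizer.
Adding these inequalities bounds $\E_{\cD^{\pm}}[\cL(\tilde{\theta})]$.
Eq.~(\ref{eq:ratio}) follows, since Eq.~(\ref{eq:pointwise}) gives $Pe_{\tilde{\theta}}\leq\frac{2}{\mu}P\ell_{\tilde{\theta}}\leq\frac{2}{\alpha\mu}\cL(\tilde{\theta})$.
\qed

\section{An Example Separating the Policy and Ratio Classes}
\label{sec:example}

Take the logistic $f$, $\alpha=1/2$, and independent datasets of sizes $N=M=K\geq2$.
Put $S=K^{3}$.
There is one prompt, and the responses are $0,1,\dots,3S$.
Let $p^{+}=p^{-}=\pref$ give mass $1/4$ to response $0$ and mass $1/(4S)$ to each other response, so that $r^{*}=1$.
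Every set $B\subset\{1,\dots,3S\}$ of size $2S$ has mass $1/2$ and therefore defines a policy
\begin{align}
q_{B}=\tfrac{3}{2}\pref\ \text{ on }B,\qquad q_{B}=\tfrac{1}{2}\pref\ \text{ outside }B.
\end{align}
Let $\cH$ consist of $p^{+}$ and all the $q_{B}$; we use the policies themselves as parameters.

On $I=[1/2,3/2]$, we have $\mu=4/15$, $L_{1}=2/3$, $L_{2}=4/3$, and $\CL=10/3$.
Every policy is at most $1/4$ at response $0$ and at most $3/(8S)$ elsewhere, so
\begin{align}
\cR_{K}(\cH)\leq\frac{1}{4}\,\E\left|\frac{1}{K}\sum_{k=1}^{K}\sigma_{k}\mathbf{1}\{z_{k}=0\}\right|+\frac{3}{8S}\leq\frac{1}{\sqrt{K}}.
\end{align}
Since $\inf_{\theta}\cL(\theta)=0$, the right-hand side of Eq.~(\ref{eq:original}) is at most $200/\sqrt{K}$.

\paragraph{Uniform deviation of the Bregman loss.}
Lemma~D.4 of \citet{takahashi2026relative} would give
$\E_{\cD^{\pm}}[\sup_{\theta}(\hat{\cL}(\theta)-\cL(\theta))]\leq2\CL/\sqrt{K}$ here.
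However, $\Breg(1\Vert v)=\log\frac{(1+v)^{2}}{4v}$ equals $\log\frac{9}{8}$ at $v=1/2$ and $\log\frac{25}{24}$ at $v=3/2$.
At most $2K\leq S$ responses are observed, so some $B$ avoids all of them.
For this $B$,
\begin{align}
\hat{\cL}(q_{B})-\cL(q_{B})=\log\tfrac{9}{8}-\tfrac{1}{2}\left(\log\tfrac{9}{8}+\log\tfrac{25}{24}\right)=\tfrac{1}{2}\log\tfrac{27}{25}>0.
\end{align}
This holds for every dataset and contradicts that lemma for large $K$.

\paragraph{Minimizer of the training objective.}
Let $u$ be the fraction of $\cD^{+}$ equal to response $0$.
Consider the event that $u\leq1/2$ and that no nonzero response occurs in both datasets.
By Chebyshev's inequality and a union bound, it fails with probability at most $3/K+3K^{2}/(16S)\leq4/K$.

On this event, choose $B$ containing all nonzero responses of $\cD^{+}$ and no response of $\cD^{-}$.
This is possible because $K\leq2S\leq3S-K$.
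The loss on preferred samples is $a(v)=\frac{1}{2}\log(1+v)+\log(1+1/v)$, which decreases on $(0,2]$.
Hence
\begin{align}
\tilde{\cL}(q_{B})
&=u\,a(\tfrac{1}{2})+(1-u)\,a(\tfrac{3}{2})+\tfrac{1}{2}\log\tfrac{3}{2}\nonumber\\
&\leq\tfrac{1}{2}a(\tfrac{1}{2})+\tfrac{1}{2}a(\tfrac{3}{2})+\tfrac{1}{2}\log\tfrac{3}{2}
=\tfrac{1}{4}\log\tfrac{3375}{16}<\log4=\tilde{\cL}(p^{+}).
\end{align}
Thus $p^{+}$ is not a minimizer, and every minimizer gives mass $1/8$ to response $0$.
Its squared error is at least $\frac{1}{4}(\frac{1}{8})^{2}=\frac{1}{256}$.
The expected squared error is therefore at least $(1-4/K)/256$, which exceeds $200/\sqrt{K}$ for large $K$.
This completes the proof of Proposition~\ref{prop:training}.
\qed

\end{document}
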